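\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\CT}{\mathrm{CT}}
\newcommand{\SkewPartition}{\mathrm{SkewPartition}}
\newcommand{\Equalize}{\mathrm{Equalize}}
\newcommand{\Merge}{\mathrm{Merge}}
\newcommand{\Split}{\mathrm{Split}}

\title{SkewPartition: an optimal comparison-based\\ skew transposition for every shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew transposition, the central step of the SquareSort algorithm of Kouck\'y and Mat\v{e}jka, moves $n$ items from $\sqrt n$ sorted columns into $\sqrt n$ buckets in linear time.
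We determine its cost in the comparison model for arbitrary given column lengths $r$ and bucket sizes $c$.
Let $\CT(r,c)$ be the number of non-negative integer matrices with margins $r$ and $c$.
The optimal number of comparisons is $\log_2\CT(r,c)+O(n)$, in the worst case if pivots are supplied and in expectation otherwise.
If the cache of size $M$ holds at least a large constant number of blocks of size $B\le n$, the IO complexity is $\Theta(\frac nB+\log_{M/B}\CT(r/B,c/B))$.
If also $M\ge B^{1+\varepsilon}$ for a fixed $\varepsilon>0$, a deterministic cache-oblivious algorithm attains this bound in time $O(n+\log\CT(r,c))$.
\end{abstract}

\section{Introduction}

We study the problem of turning sorted columns into buckets.
An array of $n$ distinct items consists of $k$ sorted {\em columns} of lengths $r=(r_1,\dots,r_k)$.
For given sizes $c=(c_1,\dots,c_\ell)$, we want an array that starts with the $c_1$ smallest items, continues with the next $c_2$ smallest items, and so on.
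The order within each of these {\em buckets} is arbitrary.
We call $(r,c)$ the {\em shape} of the instance.
The input may also include a sorted list of {\em pivots} that separate the buckets.

Kouck\'y and Mat\v{e}jka~\cite{KM} call this operation a {\em skew transposition} and build SquareSort on it.
For $k=\ell=\lceil\sqrt n\rceil$ and given pivots they perform it in linear time and with $O(1+n/B)$ IOs.
Their procedure is cache-oblivious, and it assumes that the cache size $M$ and the block size $B$ satisfy $M\ge B^2$.
Yet both merging $\sqrt n$ columns and splitting an unsorted array into $\sqrt n$ buckets can take $\Omega(n\log n)$ comparisons.
So what does a skew transposition cost when its shape is not a square?

The {\em table} of an instance is the matrix $(n_{i,j})$, where $n_{i,j}$ counts the items of column $i$ that belong to bucket $j$.
Let $\CT(r,c)$ be the number of possible tables, that is, of contingency tables with margins $r$ and $c$.
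Let $r/B$ be obtained from $r$ by dividing its partial sums by $B$, rounding them down, and dropping empty parts.
Our answer is as follows.

\begin{theorem}[Informal]
For comparison-based algorithms, a skew transposition of any given shape $(r,c)$ takes $\log_2\CT(r,c)+O(n)$ comparisons (in expectation, if there are no pivots).
For $n\ge B$ and $M/B$ at least a large constant it takes
$$\Theta\left(\frac nB+\log_{M/B}\CT(r/B,c/B)\right)\text{ IOs.}$$
If moreover $M\ge B^{1+\varepsilon}$, this IO bound is attained by a deterministic cache-oblivious algorithm with running time $O(n+\log \CT(r,c))$.
\end{theorem}

Thus the IO complexity of a shape is governed by the comparison complexity of the same shape scaled down by $B$.
If we are given the pivots but not the bucket sizes, we obtain the same cache-oblivious bounds in expectation.

The proof yields an explicit formula.
Write $\log^+x=\max(0,\log_2x)$, and choose $a,b\in[1,n]$ with $\sum_i\min(r_i,a)=\sum_j\min(c_j,b)=ab$. Then
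\begin{equation}\label{e-formula}
\log_2\CT(r,c)=\sum_i r_i\log^+\frac a{r_i}+\sum_j c_j\log^+\frac b{c_j}\pm O(n).
\end{equation}
The formula describes our algorithm, $\SkewPartition$.
The first sum pays for merging the short columns up to length $a$.
A single linear-time transposition then produces buckets of size about $b$.
The second sum pays for splitting those into the requested buckets.

For equal columns and equal buckets, (\ref{e-formula}) gives $n\log^+(k\ell/n)\pm O(n)$.
This suggests the general answer $\sum_ir_i\log\frac n{r_i}+\sum_jc_j\log\frac n{c_j}-n\log n$, but that guess is wrong.
For $r=c=(n/2,1,\dots,1)$ it is linear, whereas the true cost is $\frac n2\log n\pm O(n)$.

Several families of shapes have been studied separately.
If all buckets have size one, we are merging sorted runs, where the run-length entropy is attained up to $O(n)$ comparisons~\cite{MW}.
If all columns have length one, we get multiple selection~\cite{DM,KMMS}.
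Hu et al.~\cite{HTYZ} treat it in external memory, and Brodal and Wild~\cite{BW23,BW24} give optimal cache-oblivious algorithms for $M\ge B^{1+\varepsilon}$.
Our IO bound specializes to the sorting bound of Aggarwal and Vitter~\cite{AV}.
For equal columns and equal buckets with $k\ell=n$ it coincides with their bound for matrix transposition, which they prove by a separate argument going back to Floyd~\cite{Floyd}.

The closest work we know of with both sorted columns and many large buckets is the following.
Chen, Chen, Wada and Kawaguchi~\cite{CCWK} partition columns of equal length into buckets of roughly equal size on a PRAM, with work $O(n+n\log^+(k\ell/n))$.
Barbay, Ochoa and Satti~\cite{BOS} study multiple selection in the presence of runs.
They bound comparisons up to a constant factor, in terms of the blocks and pivots that their algorithm finds in the instance.
A cache-oblivious transposition for the square shape also appears in the sample sort of Blelloch, Gibbons and Simhadri~\cite{BGS}, for $M=\Omega(B^2)$.
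On the counting side, Br\"and\'en, Leake and Pak~\cite{BLP}, improving bounds of Barvinok, determine $\log\CT(r,c)$ up to $O(n)$ by a convex program.
We prove the explicit form~(\ref{e-formula}) directly.

As far as we know, neither the comparison complexity up to $O(n)$ nor the IO complexity was known for general shapes.
Our result also improves the square case of~\cite{KM,BGS}, since it needs only $M\ge B^{1+\varepsilon}$.
Some tall cache assumption is necessary for a cache-oblivious algorithm, already for sorting~\cite{BF03}.

\subsection{The model}

We use the external memory model of~\cite{AV}, in which an IO moves a block of $B$ cells between the external memory and a cache of $M$ cells.
A cell holds one key or one integer.
A {\em cache-oblivious} algorithm~\cite{FLPR} does not know $M$ and $B$, and it is analyzed under optimal paging.
We always assume $M\ge\mu B$ for a sufficiently large constant $\mu$.
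Whenever we assume $M\ge B^{1+\varepsilon}$, the number $\varepsilon>0$ is fixed, and the algorithm and all constants, including $\mu$, may depend on it.

Keys are indivisible. They can only be copied and compared, and only inside the cache.
Pivots are keys distinct from the items, so a copy of an item used as a pivot counts as slightly smaller than the item.
The input and the output are separate arrays in the external memory, aligned to blocks.
Randomized algorithms must always be correct.
Logarithms are binary, and positions and ranks start at $0$.

\subsection{Memory management and standard tools}

Work space is allocated on a stack.
Suppose that a procedure with linear work space is applied from left to right to disjoint segments of an array of length $s$.
Then all the calls on segments of length at most $B$ together cost $O(1+s/B)$ IOs, because their work space stays in the cache.
We refer to this as {\em batching}.

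We use the following known results. The algorithms in the first two items need linear space.
\begin{itemize}
\item An array of $s$ items can be split at a given rank in $O(s)$ time and $O(1+s/B)$ IOs, deterministically and cache-obliviously (\cite{BFPRT}, see \cite[Lemma 2]{BW24}).
\item It can be sorted with $O(1+\frac sB(1+\log^+_{M/B}\frac sB))$ IOs by multiway MergeSort, which knows $M$ and $B$~\cite{AV}. For $M\ge B^{1+\varepsilon}$, Lazy FunnelSort does the same cache-obliviously in time $O(s\log s)$~\cite{BF02}.
\item It can be split into buckets of given sizes $y_1,y_2,\dots$ with $\sum_jy_j\log(s/y_j)+O(s)$ comparisons. With pivots this holds in the worst case, by the search trees of Gilbert and Moore~\cite{GM}. Without pivots it holds in expectation, by the multiple selection algorithm of Kaligosi et al.~\cite{KMMS}.
\end{itemize}

\section{Our algorithm}

The algorithm has two modes, distinguished by a {\em granularity} $g\le n$.
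In the {\em oblivious mode} we set $g=1$, sort by Lazy FunnelSort, and assume $M\ge B^{1+\varepsilon}$.
In the {\em aware mode} we set $g=B$, sort by multiway MergeSort, and assume only $M\ge\mu B$.
All time bounds refer to the oblivious mode.

A {\em $\Delta$-window} is an interval of positions of the form $[x\Delta,(x+1)\Delta)$ for an integer $x\ge0$.
When we process a window we ignore positions beyond the end of the array.
An array is {\em $\Delta$-partitioned} if each $\Delta$-window holds the items whose ranks lie in that window.

The core of the algorithm is a procedure $\Equalize$, which turns $K$ sorted columns into a $gK$-partitioned array at the cost of a few scans.
It is preceded by $\Merge$, which reduces the number of columns, and followed by $\Split$, which refines the windows into buckets.
More merging means less splitting, and we pick the cheapest combination.

\subsection{Detailed description of SkewPartition}

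Let $p=(p_1,p_2,\dots)$ be a {\em composition} of $n$, that is, a sequence of positive integers with sum $n$.
Its partial sums $0,p_1,p_1+p_2,\dots,n$ are its {\em cuts}.
They divide the positions $0,\dots,n-1$ into {\em parts}.
The composition $p/g$ of $\lfloor n/g\rfloor$ has the cuts $\lfloor x/g\rfloor$, where $x$ ranges over the cuts of $p$.

A window is {\em marked} by $p$ if it contains a cut.
Let $N_p(\Delta)$ be the number of marked $\Delta$-windows, and put
$$\Delta_t=g2^t,\qquad W_p(t)=\Delta_tN_p(\Delta_t),\qquad C_p(s)=\sum_{t=1}^sW_p(t).$$
For an integer $\alpha\ge0$ with $\Delta_\alpha\le n$, let $\beta(\alpha)$ be the least integer $\beta$ with $2^\beta\ge2N_r(\Delta_\alpha)$.
Since $N_r(\Delta_\alpha)\le2n/g$, we have $\Delta_{\beta(\alpha)}\le8n$. Define
$$\Psi_g(r,c)=\min_\alpha\big(C_r(\alpha)+C_c(\beta(\alpha))\big).$$
We have $N_p(g2^t)=N_{p/g}(2^t)$, and therefore
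\begin{equation}\label{e-scale}
\Psi_g(r,c)=g\cdot\Psi_1(r/g,c/g).
\end{equation}

\begin{algorithm}[H]
\caption{$\SkewPartition(A,D,r,c)$}
\KwIn{An array $A$ with sorted columns of lengths $r$, and bucket sizes $c$.}
\KwOut{The items of $A$, arranged into buckets in $D$.}
Copy $A$ to $D$\;
Find $\alpha$ attaining $\Psi_g(r,c)$ and set $\beta=\beta(\alpha)$\;
$\Merge(D,r,\alpha)$ \tcp*[r]{sort the $\Delta_\alpha$-windows marked by $r$}
$\Equalize(D,\Delta_\beta)$ \tcp*[r]{make $D$ $\Delta_\beta$-partitioned}
$\Split(D,c,\beta)$ \tcp*[r]{refine the $\Delta_\beta$-windows marked by $c$}
\end{algorithm}

\medskip
We store the cuts of $r$ and of $c$ as arrays of $n+1$ flags.
Taking the OR of each group of $g$ flags, and then repeatedly of adjacent pairs, gives all the numbers $N_p(\Delta_t)$.
So line 2 takes $O(n)$ time and $O(1+n/B)$ IOs.

After line 3, each marked $\Delta_\alpha$-window is sorted.
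So is each maximal stretch of unmarked windows, because it lies inside one original column.
Every such stretch follows a marked window.
Hence $D$ now consists of at most $2N_r(\Delta_\alpha)\le2^\beta$ sorted columns, and we pass these to $\Equalize$.

\subsection{Skew transposition with a weaker tall cache assumption}

We first treat the case of few columns and few given pivots.

\begin{lemma}\label{l-transpose}
Suppose we are given $K$ sorted columns with $n$ items in total and $L-1$ sorted pivots. Let $m=n+KL$.
We can form the $L$ buckets and compute their sizes with $O(KL+n/B)$ IOs.
If $M\ge B^{1+\varepsilon}$, we can do it cache-obliviously in $O(m)$ time and space with $O(1+m/B)$ IOs.
\end{lemma}

Add empty columns and buckets so that $K=2^\kappa$ and $L=2^\lambda$, and let $d=\kappa+\lambda$.
The {\em entry} $(i,j)$ is the list of items of column $i$ that belong to bucket $j$.
A {\em layout} is an ordering of the $d$ bits of $(i,j)$ by significance. It assigns a $d$-bit address to each entry.
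To store the items in a layout, we concatenate the entries in the order of their addresses and keep an array of their offsets.
In the input the bits of $j$ are the least significant ones, and in the output the bits of $i$ are.

We pass from one layout to the other gradually.
Let $q=\lceil2(1+\varepsilon)/\varepsilon\rceil$.
For $u=0,\dots,q$ and $t=0,\dots,d$ put
$$\varphi_u(t)=\min\big(\kappa,\ \max(t-\lambda,\lfloor ut/q\rfloor)\big).$$
The function $\varphi_u$ rises from $0$ to $\kappa$ in steps of $0$ or $1$.
So there is a layout, called layout $u$, whose lowest $t$ bits are, for every $t$, the lowest $\varphi_u(t)$ bits of $i$ and the lowest $t-\varphi_u(t)$ bits of $j$.
Layout $0$ is the input and layout $q$ is the output.

To convert layout $u$ into layout $u+1$, let $U_t$ be the set of bits that are among the lowest $t$ in at least one of the two.
Order the $d$ bits so that each $U_t$ is a prefix.
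(Interleaving source and destination bits is familiar from cache-oblivious bit permutations, see~\cite{Sil}.)
A {\em tile} of height $h$ is a set of $2^h$ entries that agree in all but the first $h$ bits of this order.
The tiles form a complete binary tree.
We traverse it depth-first, and we maintain both addresses using a list of the values of each bit in the two layouts.
One traversal copies the length of each entry to its new address, and a scan turns the lengths into offsets.
A second traversal copies the items.

\subsubsection{Analysis of the transposition}

\begin{proof}[Proof of Lemma~\ref{l-transpose}]
We find the offsets of layout $0$ by scanning each column together with the pivots.
If $L\le B$ the pivots stay in the cache, and otherwise each pass over them costs $O(L/B)$.
So this takes $O(m)$ time and $O(1+m/B)$ IOs.
Copying the entries one by one in output order now gives the first claim.

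For the second claim, each of the $q$ conversions takes $O(m)$ time, and it remains to count the IOs of one traversal.
By the choice of $q$, we have $M^{1/q}\le\sqrt{M/B}$.

Observe that $|U_t|=t+\varphi_{u+1}(t)-\varphi_u(t)\le t+t/q+1$.
For a height $h$, let $t$ be the largest index with $|U_t|\le h$.
Either $t=h=d$, or $t\le h<|U_{t+1}|$. In both cases $h-t\le h/q+3$.
The bits of $U_t$ vary freely within a tile of height $h$.
Hence in each of the two layouts the tile is a union of $2^{h-t}\le8\cdot2^{h/q}$ intervals of addresses.

The {\em weight} of a tile is the number of its entries plus the number of their items.
Call a tile {\em heavy} if its weight exceeds $\gamma M$, for a small constant $\gamma>0$, and {\em light} otherwise.
If the root is light, then all the arrays fit in the cache and we are done.

A light tile of weight $w$ and height $h$ touches $O(w/B+2^{h/q})$ blocks.
This includes the $O(h+1)$ cells it needs of the stack and of the list of bit values.
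Since $2^{h/q}\le M^{1/q}\le\sqrt{M/B}$, these blocks fit in the cache when $\gamma$ is small and $\mu$ is large.
So each of them is loaded once during the visit of the tile.
A heavy leaf of weight $w$ is copied with $O(1+w/B)$ IOs, and any other heavy tile spends $O(1)$ IOs outside of its recursive calls.

The maximal light tiles and the heavy leaves are disjoint, so the terms $w/B$ sum to $O(m/B)$.
We charge the term $2^{h/q}$ of a maximal light tile to its heavy parent.
There are at most $\min(m/(\gamma M),m/2^h)$ heavy tiles of height $h$.
Thus the remaining cost is
$$\sum_{h\ge0}\min\left(\frac m{\gamma M},\frac m{2^h}\right)O(2^{h/q})=O\left(\frac{mM^{1/q}}M\right)=O\left(\frac mB\right),$$
as the terms decrease geometrically on both sides of $2^h=\gamma M$.
\end{proof}

\subsection{Equal buckets without pivots}

$\Equalize$ finds its own pivots by recursing on every second item of each column.
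Sampling of this kind is standard in selection from sorted lists, see e.g.~\cite{FJ,CCWK}.

\begin{lemma}\label{l-equalize}
Let an array of $n$ items consist of at most $K$ sorted columns of given lengths, and let $\Delta\ge gK$ be an integer.
In both modes, $\Equalize$ makes the array $\Delta$-partitioned using $O(n)$ time and space and $O(1+n/B)$ IOs.
\end{lemma}

\begin{proof}
If $n\le4\Delta$, three selections suffice.
Otherwise copy the second, fourth, \dots\ item of each column into a sample, drop the empty columns, and recursively make the sample $\Delta$-partitioned.
Use the minima of its $\Delta$-windows as pivots.
They define $L\le n/(2\Delta)+2\le n/\Delta$ buckets.
So $KL\le n/g$, and in either mode Lemma~\ref{l-transpose} forms these buckets with $O(1+n/B)$ IOs.

A bucket contains at most $\Delta$ sampled items.
It meets each column in an interval, and an interval with $x$ sampled items has length at most $2x+1$.
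So the bucket has at most $2\Delta+K\le3\Delta$ items.
At most three selections split it at the multiples of $\Delta$.
By batching, all these selections cost $O(1+n/B)$ IOs.

The sample has at most $n/2$ items, so the costs decrease geometrically along the recursion.
Once the size is at most $B$, the rest of the recursion costs $O(1)$ IOs.
\end{proof}

\subsection{Merging and splitting}

We could merge or split the marked windows in halves, but that would take one scan for each scale $\Delta_t$.
Instead we skip over scales until the total length of the marked windows halves.
This adapts the weighted-median rule of Brodal and Wild~\cite{BW24}.

\begin{lemma}\label{l-refine}
Let $p$ be a composition of $n$ and let $\Delta_s\le8n$.
\begin{enumerate}
\item If the parts of $p$ are sorted in $D$, then $\Merge(D,p,s)$ sorts each marked $\Delta_s$-window and leaves the other windows unchanged.
\item If $D$ is $\Delta_s$-partitioned, then $\Split(D,p,s)$ arranges it into buckets of sizes $p$.
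\end{enumerate}
Both take $O(n+C_p(s))$ time and $O\big(1+\frac nB+\frac{C_p(s)}{B\log(M/B)}\big)$ IOs.
\end{lemma}

\begin{proof}
Choose levels $s=s_0>s_1>\dots>s_z=0$ as follows.
Let $s_{i+1}$ be the largest $t<s_i$ with $W_p(t)\le W_p(s_i)/2$, or $0$ if there is no such $t$.
Then $W_p(t)>W_p(s_i)/2$ for $s_{i+1}<t\le s_i$, and so
\begin{equation}\label{e-levels}
\sum_{i<z}W_p(s_i)\le2W_p(s),\qquad\sum_{i<z}W_p(s_i)(s_i-s_{i+1})\le2C_p(s).
\end{equation}
Note that $W_p(s)\le n+\Delta_s\le 9n$.

Both procedures visit the marked windows of these levels recursively, from left to right.
A marked window of level $0$ has at most $g$ items, and we sort it.
This costs $O(1+n/B)$ IOs overall.
Consider a marked window of level $t=s_i>0$.
Let $t'=s_{i+1}$ and $f=2^{t-t'}$.
Its {\em children} are the $f$ windows of length $\Delta_{t'}$ inside it.
We find the marked ones by scanning the flags.

$\Merge$ first sorts the marked children recursively.
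An unmarked child lies inside one part, so it is already sorted.
The window now has at most $f$ sorted columns.
We apply $\Equalize$ to it with $\Delta=gf$ and then sort each of its $gf$-windows. This sorts the window.

$\Split$ first sorts each $gf$-window of the window, which gives at most $2^{t'}$ sorted columns.
It applies $\Equalize$ with $\Delta=g2^{t'}=\Delta_{t'}$ and recurses on the marked children.
In the end each cut lies in a sorted window that holds the items of the correct ranks.
So the array is split at every cut.

In both procedures the local work of the window takes $O(\Delta_t(t-t'))$ time.
If $\Delta_t\ge B$, then by Lemma~\ref{l-equalize}, batching, and $g\le B$, it takes
$$O\left(\frac{\Delta_t}B\left(1+\frac{t-t'}{\log(M/B)}\right)\right)$$
IOs.
A window shorter than $B$ needs only $O(B)$ work space for its whole recursion.
By batching, the cost of such windows is absorbed by their parent, or by $O(1+n/B)$ at the top level.
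The marked windows of level $t$ have total length $W_p(t)$, so the lemma follows from~(\ref{e-levels}).
\end{proof}

\begin{corollary}\label{c-cost}
$\SkewPartition$ is correct. It uses $O(n)$ space and $O\big(1+\frac nB+\frac{\Psi_g(r,c)}{B\log(M/B)}\big)$ IOs.
In the oblivious mode it runs in time $O(n+\Psi_1(r,c))$.
\end{corollary}

\section{Analysis of SkewPartition}

We now show that no other way of performing a skew transposition does better.
In the next two theorems, $r$ and $c$ are arbitrary compositions of $n$ that are given to the algorithm.
The lower bounds concern the worst input of that shape.
They hold even for the expected cost of randomized algorithms that receive the pivots.

\begin{theorem}\label{t-comp}
A skew transposition of shape $(r,c)$ requires $\log\CT(r,c)$ comparisons.
It can be done with $\log\CT(r,c)+O(n)$ comparisons, deterministically if the pivots are given and in expectation otherwise.
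Moreover, $\Psi_1(r,c)=\log\CT(r,c)\pm O(n)$ and formula~(\ref{e-formula}) holds.
\end{theorem}

\begin{theorem}\label{t-IO}
For $n\ge B$ and $M\ge\mu B$, the IO complexity of a comparison-based skew transposition of shape $(r,c)$ is
$$\Theta\left(\frac nB+\log_{M/B}\CT(r/B,c/B)\right).$$
The aware mode of $\SkewPartition$ attains this bound.
If $M\ge B^{1+\varepsilon}$, then so does the oblivious mode, whose running time is $O(n+\log\CT(r,c))$.
\end{theorem}

First we bound $\Psi_g$ by sums like those in~(\ref{e-formula}).
Then we find a sub-shape that is as hard as these sums suggest, and we use it in both lower bounds.

\subsection{Estimating the marked windows}

For a composition $p$ of $n$ and a real $a\ge1$ let
$$R_p(a)=\sum_i\min(p_i,a),\qquad H_p(a)=\sum_ip_i\log^+\frac a{p_i}.$$
Both functions are continuous and non-decreasing.
We have $\min(a,n)\le R_p(a)\le n$ and $H_p(1)=0$.
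For $\theta\ge1$ we also have $R_p(\theta a)\le\theta R_p(a)$ and $H_p(\theta a)\le H_p(a)+n\log\theta$.
A {\em $\Delta$-piece} of $p$ is a non-empty intersection of a part with a $\Delta$-window.

\begin{proposition}\label{p-windows}
For every integer $\Delta\ge1$ and every $s$ with $\Delta_s\le8n$:
\begin{enumerate}
\item[(a)] $R_p(\Delta)/2\le\Delta N_p(\Delta)\le\Delta+R_p(2\Delta)$.
\item[(b)] $C_p(s)\le H_p(\Delta_s)-H_p(g)+O(n)$. If $g=1$, then also $H_p(2^s)\le C_p(s)$.
\item[(c)] $\sum_P|P|\log(\Delta/|P|)\le H_p(\Delta)+2n$, where $P$ ranges over the $\Delta$-pieces of $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first $\min(p_i,\Delta)$ positions of part $i$ lie in a marked window or in the window right after it.
This gives the lower bound.
A marked window that meets part $i$ contains one of the two cuts delimiting that part.
So marked windows cover at most $\min(p_i,2\Delta)$ of its positions.
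They cover at most $\Delta$ positions beyond the array.

(b) Sum the upper bound of (a) over $\Delta_1,\dots,\Delta_s$.
The terms $\Delta_t$ add up to at most $16n$.
For part $i$, the scales with $\Delta_t\le p_i$ contribute at most $4p_i$.
There are at most $1+\log^+(\Delta_s/\max(p_i,g))$ other scales, and each contributes $p_i$.
The first claim follows, because $\log^+(\Delta_s/\max(p_i,g))=\log^+(\Delta_s/p_i)-\log^+(g/p_i)$.
For the second claim, every window of length at least $p_i$ that meets part $i$ is marked.
So each position of that part is counted at least $\log^+(2^s/p_i)$ times in $C_p(s)$.

(c) A part with $p_i\ge\Delta$ has at most two pieces shorter than $\Delta$, and each contributes at most $\Delta\le p_i$.
A shorter part has at most two pieces, and by concavity they contribute at most $p_i\log(2\Delta/p_i)$.
\end{proof}

For reals $a,b\ge g$ put
$$\Phi_g(a,b)=H_r(a)-H_r(g)+H_c(b)-H_c(g).$$

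\begin{lemma}\label{l-upper}
If $a,b\ge g$ and $gR_r(a)\le2ab$, then $\Psi_g(r,c)\le\Phi_g(a,b)+O(n)$.
\end{lemma}

\begin{proof}
Take the largest $\alpha$ with $\Delta_\alpha\le\min(a,n)$.
If $a\le n$, then Proposition~\ref{p-windows}(a) gives
$$N_r(\Delta_\alpha)\le3R_r(\Delta_\alpha)/\Delta_\alpha\le6R_r(a)/a\le12b/g.$$
If $a>n$, then $\Delta_\alpha>n/2$ and $N_r(\Delta_\alpha)\le2\le12b/g$.
In both cases $\Delta_{\beta(\alpha)}\le48b$.
Now apply Proposition~\ref{p-windows}(b) to $C_r(\alpha)$ and to $C_c(\beta(\alpha))$.
\end{proof}

\subsection{Balanced pairs and the number of comparisons}

We say that $a,b\in[g,n]$ form a {\em $g$-balanced pair} if $R_r(a)=R_c(b)=ab/g$.

\begin{proposition}
A $g$-balanced pair exists for every shape and every $g\le n$.
\end{proposition}

\begin{proof}
For $a\in[g,n]$ let $b=gR_r(a)/a$, which lies in $[g,n]$.
At $a=g$ we have $R_c(b)\ge b=R_r(a)$.
At $a=n$ we have $R_c(b)\le n=R_r(a)$.
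By continuity, equality holds for some $a$.
\end{proof}

Fix a $g$-balanced pair.
Call column $i$ {\em long} if $r_i>a$, and call bucket $j$ {\em long} if $c_j>b$.
We obtain the hard sub-shape $(r',c')$ by truncating the long columns and buckets.
Let $w=\lfloor ab/g\rfloor$.
Put $r'_i=r_i$ if column $i$ is not long.
For the long columns choose $r'_i\in\{\lfloor a\rfloor,\lceil a\rceil\}$ so that $\sum_ir'_i=w$.
This is possible because $w=\lfloor R_r(a)\rfloor$.
Define $c'$ from $c$ and $b$ in the same way, and let
$$Q=\frac{w!}{\prod_ir'_i!\,\prod_jc'_j!}.$$

\begin{lemma}\label{l-core}
We have $\log(g^wQ)\ge H_r(a)+H_c(b)-O(n)$.
Furthermore, $Q=\sum_Z1/\prod_{i,j}z_{i,j}!$, where $Z=(z_{i,j})$ ranges over the tables with margins $r'$ and $c'$.
\end{lemma}

\begin{proof}
We use $w!\ge(w/e)^w$, $gw\ge ab/2$ and $x!\le x^x$ to get
$$\log(g^wQ)\ge\sum_ir'_i\log\frac a{r'_i}+\sum_jc'_j\log\frac b{c'_j}-w\log(2e).$$
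The columns that are not long contribute exactly $H_r(a)$.
A long column contributes at least $-r'_i$, since $r'_i\le2a$.
The same holds for buckets, and $w\le n$.

For the identity, count the $w!$ bijections between a set with classes of sizes $r'$ and a set with classes of sizes $c'$.
Exactly $\prod_ir'_i!\prod_jc'_j!/\prod_{i,j}z_{i,j}!$ of them map $z_{i,j}$ elements of class $i$ to class $j$ for all $i,j$.
\end{proof}

Fix any table $Z_0$ with margins $r-r'$ and $c-c'$.
Then $Z\mapsto Z+Z_0$ injects the tables of shape $(r',c')$ into those of shape $(r,c)$.
By the identity in the lemma, $\CT(r,c)\ge Q$.

\begin{proof}[Proof of Theorem~\ref{t-comp}]
Every table occurs for some input, and the arrangement of the output determines the table.
Choose one input for each table, and pick one of these uniformly at random.
Any correct binary decision tree then has expected depth at least $\log\CT(r,c)$.

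For the upper bound, run $\SkewPartition$ with $g=1$ and two changes.
In line 3, sort each marked $2^t$-window by merging its two halves, for $t=1,\dots,\alpha$.
This takes at most $C_r(\alpha)$ comparisons.
In line 5, split each $2^\beta$-window into its pieces using~\cite{GM} or~\cite{KMMS}.
By Proposition~\ref{p-windows}(c) and (b), this takes at most $H_c(2^\beta)+O(n)\le C_c(\beta)+O(n)$ comparisons.
Line 4 takes $O(n)$ comparisons, so the total is at most $\Psi_1(r,c)+O(n)$.

Now take any $1$-balanced pair. The two bounds just proved, Lemma~\ref{l-upper} and Lemma~\ref{l-core} give
\begin{align*}
\log\CT(r,c)&\le\Psi_1(r,c)+O(n)\le H_r(a)+H_c(b)+O(n)\\
&\le\log Q+O(n)\le\log\CT(r,c)+O(n).
\end{align*}
All claims of the theorem follow.
\end{proof}

\subsection{A lower bound on the number of IOs}

Counting tables is not enough for the IO bound.
The square shape has only $2^{O(n)}$ tables, yet it needs many scans when the cache holds few blocks.
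We use the fact that the items of each output block must meet in the cache.
If comparisons there are free, the algorithm learns their order even though it does not need it.
We count this information together with the table.

\begin{lemma}\label{l-lower}
Let $n\ge B$ and let $(a,b)$ be a $B$-balanced pair.
Suppose that a randomized algorithm, which is given the pivots, makes at most $T$ IOs in expectation on every input of shape $(r,c)$. Then
$$T\cdot B\log\frac{eM}B\ \ge\ \max\big(\Phi_B(a,b),\ \log\CT(r,c)-n\log B\big)-O(n).$$
\end{lemma}

\begin{proof}
We will use two distributions on inputs.
For each of them we fix the coins of the algorithm so that its average cost is at most $T$.

As in~\cite{AV}, we give the algorithm extra information.
At the start we reveal the order within each input block.
After each read we reveal the order of all keys in the cache.
The sequence of these answers is the {\em transcript}.
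It determines the whole execution.
In particular it determines the output position of each item, the table, and the order within each output block.

Each $B$-piece $P$ of $r$ is sorted.
So the initial answer has at most $\prod_P(B/|P|)^{|P|}\le2^{H_r(B)+2n}$ values, by Proposition~\ref{p-windows}(c).
A block that is read is an input block, a block of pivots, or a block written earlier, so its internal order is already known.
Hence each later answer has at most $\binom MB\le(eM/B)^B$ values.
It follows that the entropy of the transcript is at most
\begin{equation}\label{e-entropy}
H_r(B)+2n+T\cdot B\log(eM/B).
\end{equation}
If the table of the input is uniformly distributed, the entropy is at least $\log\CT(r,c)$.
Since $H_r(B)\le n\log B$, this proves the second bound.

For the first bound, take $w,r',c',Q$ and $Z_0$ as above, with $g=B$.
Choose a table $Z$ of shape $(r',c')$ with probability $1/(Q\prod_{i,j}z_{i,j}!)$.
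By Lemma~\ref{l-core} this is a distribution.
Let the input have the table $(n_{i,j})=Z+Z_0$.
In each bucket $j$, independently, order the items by one of the $c_j!/\prod_in_{i,j}!$ interleavings of its entries, chosen uniformly.

Let $X$ be the set of pairs $(i,j)$ where both column $i$ and bucket $j$ are long. Then
$$|X|\le\frac{R_r(a)}a\cdot\frac{R_c(b)}b=\frac{ab}{B^2}\le\frac nB.$$
Outside of $X$ the table $Z_0$ vanishes, so there $n_{i,j}=z_{i,j}$.

Fix a transcript $\tau$.
For each $B$-piece $P$ of $c$, consider the items output in $P$ whose entries are not in $X$, and let $x_P$ be their number.
These groups, together with the entries in $X$, partition every bucket.
Both the groups and the order within each of them are determined by $\tau$, and the entries are sorted.
So the number of orders consistent with $\tau$ is at most $\prod_jc_j!\big/\big(\prod_{(i,j)\in X}n_{i,j}!\prod_Px_P!\big)$.
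Since $\tau$ also determines $Z$,
$$\Pr[\tau]\le\frac1{Q\prod_{i,j}z_{i,j}!}\cdot\frac{\prod_{(i,j)\notin X}z_{i,j}!}{\prod_Px_P!}
=\frac1{B^wQ}\prod_{(i,j)\in X}\frac{B^{z_{i,j}}}{z_{i,j}!}\ \prod_P\frac{B^{x_P}}{x_P!}.$$
The equality uses $\sum_{(i,j)\in X}z_{i,j}+\sum_Px_P=w$.

Each factor of the product over $X$ is at most $e^B$, so that product is at most $e^n$.
The sequence $B^x/x!$ is non-decreasing for $x\le B$, and $x_P\le|P|\le B$.
So the product over $P$ is at most $\prod_P(eB/|P|)^{|P|}\le2^{H_c(B)+O(n)}$, by Proposition~\ref{p-windows}(c).
Lemma~\ref{l-core} now shows that every transcript satisfies
$$\log\frac1{\Pr[\tau]}\ge H_r(a)+H_c(b)-H_c(B)-O(n).$$
The entropy is at least the right-hand side. Comparing with~(\ref{e-entropy}) proves the first bound.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{t-IO}]
Let
$$F=\frac nB+\frac{\Psi_B(r,c)}{B\log(M/B)}.$$
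By Corollary~\ref{c-cost}, the aware mode makes $O(F)$ IOs.
Any algorithm needs $n/B$ IOs to write the output.
By Lemmas~\ref{l-lower} and~\ref{l-upper}, it also needs $(\Psi_B(r,c)-O(n))/(B\log(eM/B))$ IOs.
Together these give $\Omega(F)$.

By~(\ref{e-scale}) and Theorem~\ref{t-comp} applied to the shape $(r/B,c/B)$,
$$\Psi_B(r,c)/B=\log\CT(r/B,c/B)\pm O(n/B).$$
So $F$ has the order claimed in the theorem.

Finally, let $M\ge B^{1+\varepsilon}$.
By Corollary~\ref{c-cost} and Theorem~\ref{t-comp}, the oblivious mode takes $O(n+\log\CT(r,c))$ time and
\begin{equation}\label{e-oblivious}
O\left(\frac nB+\frac{\log\CT(r,c)}{B\log(M/B)}\right)
\end{equation}
IOs.
The second bound of Lemma~\ref{l-lower}, applied to the aware mode, gives
$$\log\CT(r,c)\le O(FB\log(M/B))+n\log B.$$
As $\log B\le\frac1\varepsilon\log(M/B)$, the bound~(\ref{e-oblivious}) is $O(F)$.
\end{proof}

\section{Unknown bucket sizes}

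SquareSort starts from pivots and counts the bucket sizes in a preliminary pass.
That pass takes time $\Theta(n+k\ell)$, which is too much for a general shape.
We show that estimates from a random sample are enough.

\begin{theorem}
Let $n\ge B$ and $M\ge\max(B^{1+\varepsilon},\mu B)$.
Suppose we are given sorted columns of lengths $r$ and sorted pivots that define non-empty buckets of unknown sizes $c$.
A randomized cache-oblivious algorithm performs the skew transposition in expected time $O(n+\log\CT(r,c))$, and its expected number of IOs meets the bound of Theorem~\ref{t-IO}.
\end{theorem}

\begin{proof}
We may assume that $n$ is larger than a constant.
Append the pivots to the array as one more column, labeled so that we can recognize them and remove them at the end.
Count each pivot as the smallest element of the bucket that it starts.
Call this instance $I_0$.
To get $I_{v+1}$ from $I_v$, keep each ordinary item independently with probability $1/2$, and toss a coin to keep either the odd-numbered or the even-numbered pivots.
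Let $I_v$ have size $n_v$ and shape $(r^v,c^v)$, with empty parts dropped.
Each element of $I_0$ belongs to $I_v$ with probability $2^{-v}$.

For $V=\lceil\log\log n\rceil$ we solve $I_V$ by sorting, which takes $O(n)$ time and $O(n/B)$ IOs in expectation.
Then we solve $I_{V-1},\dots,I_0$ by the oblivious mode, skipping empty instances.
A solution of $I_v$ puts every pivot at its rank, so a scan reveals $c^v$.

The algorithm for $I_v$ needs $c^v$ in two places.
First, $\Split$ must recognize marked windows.
At that moment the window holds the items of the correct ranks.
So it is marked exactly if it contains a pivot or one of the positions $0$ and $n_v$, and a scan detects this.
Second, the numbers $W_{c^v}(t)$ guide the choice of $\alpha$ and of the levels in Lemma~\ref{l-refine}.
These choices affect only the cost, and we make them using $\widehat W(t)=W_{c^{v+1}}(t)+\log n$ instead.

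We claim that with probability $1-O(n^{-2})$,
\begin{equation}\label{e-estimate}
\widehat W(t)=\Theta(W_{c^v}(t)+\log n)\quad\text{for all }v<V\text{ and }2^t\le16n.
\end{equation}
By Proposition~\ref{p-windows}(a), $W_p(t)=\Theta(2^t+R_p(2^t))$, so it suffices to compare $R=R_{c^v}(2^t)$ with $R'=R_{c^{v+1}}(2^t)$.
Deleting elements and uniting parts cannot increase $R_p$, so $R'\le R$.
For the converse, condition on $I_v$ and on the coin.
Each new bucket arises from at most two old ones.
If the larger has size $y$, select $\min(y,2^t)-1$ of its ordinary items, and also the pivot that starts the new bucket, if any.
This selects at least $R/2-1$ elements, at most $2^t$ in each new bucket.
Hence $R'$ is at least the number of selected elements that survive.
They survive independently with probability at least $1/2$.
By the Chernoff bound, either $R=O(\log n)$, or $R'\ge R/8$ with probability at least $1-n^{-3}$.
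A union bound gives~(\ref{e-estimate}).

Whatever the estimates are, the algorithm takes $O(Vn\log n)$ time and $O(V\frac nB\log n)$ IOs.
So the failure of~(\ref{e-estimate}) contributes negligibly to the expectations.
If~(\ref{e-estimate}) holds, we use~(\ref{e-levels}) with $\widehat W$ in place of $W_p$.
It shows that $I_v$ is solved within the bounds of Corollary~\ref{c-cost}, up to an additive $O(\log^2n)$.

It remains to bound $\Psi_1(r^v,c^v)$.
Let $(a,b)$ be a $1$-balanced pair for $(r,c)$.
We have $R_{r^v}(a)\le R_r(a)+a\le2ab$, so Lemma~\ref{l-upper} gives
$$\Psi_1(r^v,c^v)\le H_{r^v}(a)+H_{c^v}(b)+O(n_v).$$
Suppose a column or a bucket of $I_0$ has size $y$, and $Y$ of its elements survive in $I_v$.
For any $x\ge1$, concavity gives
$$\E\Big[Y\log^+\frac xY\Big]\le\E[Y]\log^+\frac xy+\E\Big[Y\log\frac yY\Big]\le2^{-v}y\Big(\log^+\frac xy+v\Big).$$
Uniting buckets cannot increase $H$.
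Also $H_{r^0}(a)\le H_r(a)+a$ and $H_{c^0}(b)\le2H_c(b)$. By~(\ref{e-formula}),
$$\E\big[n_v+\Psi_1(r^v,c^v)\big]\le2^{-v}\cdot O\big(\log\CT(r,c)+(v+1)n\big).$$
We also have $\E[n_v]\le2^{1-v}n$.
Summing over $v$ gives the time bound, and it gives~(\ref{e-oblivious}) up to an additive $O(V\log^2n)$.

If $n\ge B^{1+\varepsilon/2}$, this additive term is $O(n/B)$.
Otherwise $M\ge n^{1+\Omega(1)}$, so all the $O(\sum_vn_v)=O(Vn)$ cells in use fit in the cache.
The number of IOs is then $O(\sum_vn_v/B)$, which is $O(n/B)$ in expectation.
\end{proof}

\begin{thebibliography}{CCWK00}
\small

\bibitem[AV88]{AV} A.~Aggarwal and J.~S. Vitter. The input/output complexity of sorting and related problems. {\em Commun. ACM} 31(9), 1988.

\bibitem[BOS16]{BOS} J.~Barbay, C.~Ochoa and S.~R. Satti. Synergistic sorting, multiselection and deferred data structures on multisets. arXiv:1608.06666, 2016.

\bibitem[BGS10]{BGS} G.~E. Blelloch, P.~B. Gibbons and H.~V. Simhadri. Low depth cache-oblivious algorithms. {\em SPAA}, 2010.

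\bibitem[BFP$^+$73]{BFPRT} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest and R.~E. Tarjan. Time bounds for selection. {\em J. Comput. Syst. Sci.} 7(4), 1973.

\bibitem[BLP20]{BLP} P.~Br\"and\'en, J.~Leake and I.~Pak. Lower bounds for contingency tables via Lorentzian polynomials. arXiv:2008.05907, 2020.

\bibitem[BF02]{BF02} G.~S. Brodal and R.~Fagerberg. Cache oblivious distribution sweeping. {\em ICALP}, 2002.

\bibitem[BF03]{BF03} G.~S. Brodal and R.~Fagerberg. On the limits of cache-obliviousness. {\em STOC}, 2003.

\bibitem[BW23]{BW23} G.~S. Brodal and S.~Wild. Funnelselect: cache-oblivious multiple selection. {\em ESA}, 2023.

\bibitem[BW24]{BW24} G.~S. Brodal and S.~Wild. Deterministic cache-oblivious funnelselect. arXiv:2402.17631, 2024.

\bibitem[CCWK00]{CCWK} D.~Z. Chen, W.~Chen, K.~Wada and K.~Kawaguchi. Parallel algorithms for partitioning sorted sets and related problems. {\em Algorithmica} 28, 2000.

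\bibitem[DM81]{DM} D.~Dobkin and J.~I. Munro. Optimal time minimal space selection algorithms. {\em J. ACM} 28(3), 1981.

\bibitem[Flo72]{Floyd} R.~W. Floyd. Permuting information in idealized two-level storage. In {\em Complexity of Computer Computations}, 1972.

\bibitem[FJ82]{FJ} G.~N. Frederickson and D.~B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. {\em J. Comput. Syst. Sci.} 24(2), 1982.

\bibitem[FLPR12]{FLPR} M.~Frigo, C.~E. Leiserson, H.~Prokop and S.~Ramachandran. Cache-oblivious algorithms. {\em ACM Trans. Algorithms} 8(1), 2012.

\bibitem[GM59]{GM} E.~N. Gilbert and E.~F. Moore. Variable-length binary encodings. {\em Bell System Tech. J.} 38(4), 1959.

\bibitem[HTYZ14]{HTYZ} X.~Hu, Y.~Tao, Y.~Yang and S.~Zhou. Finding approximate partitions and splitters in external memory. {\em SPAA}, 2014.

\bibitem[KMMS05]{KMMS} K.~Kaligosi, K.~Mehlhorn, J.~I. Munro and P.~Sanders. Towards optimal multiple selection. {\em ICALP}, 2005.

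\bibitem[KM24]{KM} M.~Kouck\'y and J.~Mat\v{e}jka. SquareSort: a cache-oblivious sorting algorithm. arXiv preprint, July 2024.

\bibitem[MW18]{MW} J.~I. Munro and S.~Wild. Nearly-optimal mergesorts: fast, practical sorting methods that optimally adapt to existing runs. {\em ESA}, 2018.

\bibitem[Sil08]{Sil} F.~Silvestri. On the limits of cache-oblivious rational permutations. {\em Theor. Comput. Sci.} 402, 2008.

\end{thebibliography}

\end{document}
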